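# Polynomial Vector Fields with a Prescribed Invariant Set: Exact Exponents for Planar Semialgebraic Bodies and a Star-Shaped Counterexample

Claude

*Autonomous unpublished manuscript*

## 1. Preliminary: Measure of the Cost of Keeping a Set Invariant

Fix a cube $\Omega=[-R,R]^n$ and a *body* $B$, that is, a nonempty compact semialgebraic set that lies in the interior of $\Omega$ and is the closure of its own interior. Call a Lipschitz vector field $f$ on $\Omega$ *admissible* if its trajectories that start in $B$ stay in $B$. Write $\|f\|_\Omega=\max_\Omega\|f\|$ and

$$e_d(f):=\inf\{\|f-p\|_\Omega:\ p\text{ is an admissible polynomial field of degree}\le d\}.$$

We say that $f$ is *approximable* if $e_d(f)\to0$. Let $E_d(B)$ be the supremum of $e_d(f)$ over the admissible approximable fields with $\|f\|_\Omega+\operatorname{Lip}(f)\le1$. Without the invariance constraint, this quantity has order $1/d$ by Jackson's theorem.

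Theorem 1(v) of Ahmadi and El Khadir (2020) asserts that admissible $C^1$ fields are approximable whenever $B$ is star-shaped and basic semialgebraic. Its proof treats sets given by concave inequalities with a strictly feasible point. We show that the assertion holds for planar bodies and fails in $\mathbb R^3$. More generally, for every planar body we identify the approximable fields and the exponent of $E_d(B)$.

The planar answer is read off the boundary. Let $n=2$. Near a point $s$, the set $\partial B$ consists of finitely many half-branches, each with $B$ on exactly one side. Take orthonormal coordinates centered at $s$ in which no half-branch is tangent to the $y$-axis. The half-branches with $x>0$ are graphs

$$\varphi_1(x)<\dots<\varphi_m(x)$$

of convergent Puiseux series with $\varphi_i=O(x)$. Those with $x<0$ are always treated in the same way after a reflection.

- The point $s$ is a *cusp* if it has exactly two half-branches and they share their tangent ray. The thin closed region between them is the *horn*.
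- A cusp is *twisted* if no function $\gamma$, analytic at $0$, satisfies $\varphi_1\le\gamma\le\varphi_2$ for small $x>0$.
- A *pinch point* is a cusp or a point with more than two half-branches.

Form the divided differences of the slopes with respect to the heights:

$$\Delta_{i,0}=\varphi_i',\qquad \Delta_{i,j}=\frac{\Delta_{i+1,j-1}-\Delta_{i,j-1}}{\varphi_{i+j}-\varphi_i}.\tag{1}$$

Let $\lambda(B)$ be the smallest number $\lambda\ge1$ such that $\Delta_{i,j}(x)=O(x^{-j\lambda})$ for all $i,j$, on both sides of every pinch point. It is rational, and it measures how fast the relative spacing of tangent half-branches drifts. For instance, the consecutive half-branches $0,\ x^k,\ (2+x)x^k$ force $\lambda\ge k/2$.

**Theorem 1** *Let $B$ be a planar body and $\lambda=\lambda(B)$.*

*(a) An admissible field is approximable if and only if it vanishes at every twisted cusp.*

*(b) For large $d$, we have $c\,d^{-1/\lambda}\le E_d(B)\le C\,(d^{-1/\lambda}+d^{-1}\log d)$. More precisely:*

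| Boundary of $B$ | Order of $E_d(B)$ |
|---|---|
| no pinch point | $1/d$ |
| $\lambda=1$, at least one cusp | $(\log d)/d$ |
| $\lambda>1$ | $d^{-1/\lambda}$ |

In particular, $\lambda(B)$ does not depend on the choice of coordinates. One case is missing from the table: $\lambda=1$, with pinch points but no cusp. There we determine the order only up to the factor $\log d$.

**Theorem 2** *If $B$ is a star-shaped planar body, then every admissible field is approximable and $E_d(B)=O((\log d)/d)$. This order is attained by the cardioid $\{(x^2+y^2+x)^2\le x^2+y^2\}$.*

**Theorem 3** *(a) The basic semialgebraic body*

$$\{(x,y,z):\ x^2\ge zy^2,\ x^2+y^2+z^2\le1\}$$

*is star-shaped about an interior point. It has an admissible $C^\infty$ field $f$ with $\|f\|_\Omega=1$ such that $\|f-p\|_\Omega\ge1$ for every admissible field $p$ that is polynomial, or even real-analytic, on $\Omega$.*

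*(b) For every rational $\alpha\in(0,1)$ and integer $r\ge1$, there are a star-shaped basic semialgebraic body in $\mathbb R^3$ and an admissible $C^r$ field $f$ with $e_d(f)\asymp d^{-\alpha}$. The same holds in $\mathbb R^2$ if star-shapedness is dropped.*

The closest earlier result is the concave case of Ahmadi and El Khadir (2020, 2023), which comes without a rate. Adding a small inward field is their device. Chu and Kaji (2026) describe the polynomial fields tangent to a convex polyhedron. Drusvyatskiy and Larsson (2012) approximate by $C^1$ functions whose gradients are tangent to a stratification. In one variable, preserving signs costs nothing for Lipschitz functions; see Dzyubenko and Kopotun (2023) and the references there.

The idea that a varying ratio between branches obstructs smooth tangent fields goes back to Whitney (1965). Valette (2026) uses it in a density problem for Neumann conditions. The handle of the umbrella in Theorem 3(a) is a classical phenomenon (Bochnak et al., 1998). The mollifier in Section 2.3 is the Ehrenpreis construction (Hörmander, 1990, Sections 1.3–1.4).

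Throughout, $c$ and $C$ are positive constants that do not depend on $d$. In Sections 2.1–2.3 they do not depend on $f$ either.

## 2. Proof of Theorem 1

Let $h$ be a squarefree polynomial vanishing on $\partial B$, and let $\Sigma$ be the finite set of boundary points where $\nabla h=0$. Off $\Sigma$, the boundary is an analytic curve with inward unit normal $\nu$. The set $S$ of pinch points is contained in $\Sigma$.

**Lemma 4 (Nagumo's condition)** *A Lipschitz field $f$ is admissible if and only if*

$$\langle f,\nu\rangle\ge0\quad\text{on }\partial B\setminus\Sigma.\tag{2}$$

**Proof** Necessity is clear. Assume (2), and extend $f$ to a Lipschitz field on $\mathbb R^2$. By Gronwall's lemma in coordinates that flatten the boundary, no trajectory leaves $B$ at a point of $\partial B\setminus\Sigma$. The initial points whose trajectories meet $\Sigma$ lie on finitely many orbits, so the other initial points are dense in $B$. Continuity of the flow finishes the proof. ∎

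Put $\sigma_i=1$ if $B$ lies above $\varphi_i$, and $\sigma_i=-1$ otherwise. These signs alternate, and (2) reads

$$\sigma_i\,(f_2-\varphi_i'f_1)\ge0\quad\text{at }(x,\varphi_i(x)).\tag{3}$$

A nonzero Puiseux series $u$ satisfies $|u|\asymp x^a$ for some rational $a$, and $u'=O(|u|/x)$. Hence

$$\varphi_i'=O(1),\qquad\varphi_i''=O(1/x),\qquad\varphi_i'-\varphi_l'=O(|\varphi_i-\varphi_l|/x).\tag{4}$$

At each pinch point we work in a strip $|x|\le x_0$, so narrow that these estimates hold and all the series used converge for $0<|x|\le2x_0$.

### 2.1. If $f$ does not vanish at a pinch point

**Lemma 5** *Let $f$ be admissible and let $s$ be a pinch point with $f(s)\ne0$. Then $s$ is a cusp. The trajectory through $s$ lies in the horn for small positive times if the horn is contained in $B$, and for small negative times otherwise.*

**Proof** In a small disc $D$ about $s$, the components of $(B\cap D)\setminus\{s\}$ are sectors, each bounded by two half-branches. Fix one of them. It contains points that tend to $s$ and avoid a short piece of the orbit through $s$. For a fixed short time, their trajectories stay in $B\cap D$ and miss $s$, so they stay in the sector. In the limit, the sector contains the trajectory of $s$ for small positive times.

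The sectors are disjoint, so there is only one, and $s$ is a cusp. If this sector is the horn, we are done. Otherwise the horn is locally the closure of the complement of $B$, and that closure is invariant in backward time. ∎

Trajectories of polynomial fields are analytic. By Lemma 5, admissible polynomial fields therefore vanish at twisted cusps, and so do their limits. This is the necessity in (a).

The obstruction does occur. On $B=\{0\le x\le1,\ x^{5/2}\le y\le x^{5/2}+x^3\}$, the $C^1$ field $(1-x)(1,\frac52|x|^{3/2})$ is admissible and is nonzero at the twisted cusp $0$.

For the rest of Sections 2.1–2.3, let $f$ be admissible, vanish at all twisted cusps, and satisfy $\|f\|_\Omega+\operatorname{Lip}(f)\le1$. At every pinch point $s$ there is then an analytic field $P_s$ such that

$$P_s(s)=f(s),\qquad P_s\text{ satisfies (3) for }|x|\le x_0.\tag{5}$$

If $f(s)=0$, take $P_s=0$. Otherwise $s$ is an untwisted cusp, and we fix an analytic $\gamma$ with $\varphi_1\le\gamma\le\varphi_2$. The series $\gamma-\varphi_1$ and $\varphi_2-\gamma$ are nonnegative and vanish at $0$, so they are nondecreasing near $0$. Thus $(1,\gamma')$ satisfies (3) if the horn is in $B$, and $-(1,\gamma')$ does otherwise. By Lemma 5, a multiple of this fixed field by a number in $[0,1]$ satisfies (5).

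### 2.2. If $B$ has no pinch point

The next lemma holds for every planar body. Put $\rho=\min\{1,\operatorname{dist}(\cdot,S)\}$, with $\rho=1$ if $S$ is empty.

**Lemma 6** *There are a polynomial field $w$ and an integer $M\ge1$ with $\langle w,\nu\rangle\ge\rho^M$ on $\partial B\setminus\Sigma$.*

**Proof** A boundary point outside $S$ has two half-branches with distinct tangent rays. Near it, the constant field along the inward bisector has inner product at least $c$ with $\nu$.

At a pinch point, let $\gamma_1,\dots,\gamma_q$ be primitive real analytic parametrizations of the real branches of $\{h=0\}$. We use the conductor property of a reduced curve germ (Greuel et al., 2007, Section I.3.4): there is an $N$ such that, for any analytic germs $a_j$, some analytic germ $G$ satisfies $G(\gamma_j(t))=t^Na_j(t)$ for all $j$. Taking real parts, $G$ can be chosen real when the $a_j$ are real.

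So there is an analytic field whose value at $\gamma_j(t)$ is $\pm t^{N_j}\gamma_j'(t)^\perp$, with $N_j\in\{N,N+1\}$. Choose the sign and the parity so that it points into $B$ on those halves of $\gamma_j$ that lie in $\partial B$. Its inner product with $\nu$ is then at least $c\rho^M$, for $M$ large.

A partition of unity gives a $C^\infty$ field with this bound on all of $\partial B\setminus\Sigma$. Approximate it in $C^M(\Omega)$ by a polynomial with the same derivatives of order less than $M$ on $S$. The difference is an arbitrarily small multiple of $\rho^M$. Rescaling gives $w$. ∎

Suppose that $S$ is empty. Take a polynomial $q$ of degree at most $d$ with $\|f-q\|_\Omega\le C/d$. Then $q+Cw/d$ satisfies (2), so $E_d(B)=O(1/d)$.

### 2.3. If $B$ has pinch points

Let $d$ be large and put

$$K=\lceil\log d\rceil,\qquad\delta=K/d,\qquad\varepsilon=d^{-1/\lambda}+\delta.$$

We prove that $e_{Cd}(f)\le C\varepsilon$. This gives the sufficiency in (a) and the upper bound in (b).

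Call a function $g$, which depends on $d$, *controlled* on a set if

$$|\partial^\beta g|\le A^Kd^{|\beta|}\qquad\text{for all }|\beta|\le K$$

there, with $A$ independent of $d$ and $f$. Sums and products of controlled functions are controlled, and rotating the coordinates changes only $A$. We use two sources of such functions.

1. Let $\psi$ be the convolution of $K$ copies of a fixed smooth probability density, scaled to be supported in the disc of radius $1/d$. Then $\psi$ is supported in the disc of radius $\delta$. Placing each derivative on a different factor shows that $u*\psi$ is controlled whenever $|u|\le C$.
2. Suppose that $g$ is holomorphic and bounded by $e^{CK}$ on the polydisc of radius $\delta/2$ about each point of the set. Then $g$ is controlled, by Cauchy's estimates and $\beta!\le K^{|\beta|}$. Note that $d^C\le e^{CK}$.

**Lemma 7** *Let $g$ be a controlled field on $\mathbb R^2$ that is supported in a fixed disc and satisfies (2). Then some admissible polynomial field $p$ of degree at most $Cd$ has $\|g-p\|_\Omega\le C/d$.*

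**Proof** Integration by parts gives $|\hat g(\xi)|\le CA^K\min\{1,(\sqrt2d/|\xi|)^K\}$. Let $L=\sqrt2Ae^{M+3}$. In the Fourier inversion formula, the frequencies $|\xi|\ge Ld$ contribute at most

$$C(Ld)^{M+2}(\sqrt2A/L)^K\le C/d$$

to the $C^M$ norm. For $|\xi|\le Ld$, replace the exponential by its Taylor polynomial of degree $L'd$. For a large constant $L'$, the resulting error in $C^M(\Omega)$ is exponentially small in $d$. Taking real parts, we obtain a polynomial $q$ with $\|g-q\|_{C^M(\Omega)}\le C/d$.

Add to $q$ a Hermite interpolant of bounded degree and size $O(1/d)$, so that the derivatives of $g-q$ of order less than $M$ vanish on $S$. Then $\|g-q\|\le C\rho^M/d$ on $\Omega$. By Lemma 6, $p=q+Cw/d$ satisfies (2). ∎

It remains to find such a $g$ within $C\varepsilon$ of $f$. Near a pinch point, we treat the normal and tangential parts separately.

**Lemma 8** *Let $F$ be Lipschitz on the strip at a pinch point $s$, with $F(s)=0$. Then $F=T+(0,u)$, where $T$ is tangent to every half-branch at $s$, $T(s)=0$, and $T,u$ have Lipschitz constants at most $C\operatorname{Lip}(F)$.*

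**Proof** Normalize $\operatorname{Lip}(F)=1$. Set $u(s)=0$, and set $u=F_2-\varphi_i'F_1$ on the half-branch $\varphi_i$. On the half-branches $\|F\|\le C|x|$. By (4), $u$ is Lipschitz along each half-branch, and also between points of two half-branches with the same abscissa. Since the slopes are bounded and $|u|\le C|x|$, it is Lipschitz on their union. Extend $u$ by McShane's theorem. ∎

**Proposition 9** *On a fixed disc about each pinch point $s$, there is a controlled field $g_s$ that satisfies (3) and $\|g_s-f\|\le C\varepsilon$.*

**Proof** Extend $f$ to a bounded Lipschitz field on $\mathbb R^2$. By (5) and Lemma 8, we can write $f=P_s+T+(0,u)$.

*The normal part.* With $L=\operatorname{Lip}(u)$, put

$$\tilde u=(u-L\delta)_+*\psi-(-u-L\delta)_+*\psi.$$

This function is controlled. At each point it lies between $0$ and $u$, and $|u-\tilde u|\le2L\delta$. Both $P_s$ and $P_s+(0,u)=f-T$ satisfy (3). Hence so does $P_s+(0,\tilde u)$.

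*Tangent fields attached to one half-branch.* Fix $i$, on the side $x>0$. The indices $l$ with $\varphi_l-\varphi_i=O(x^\lambda)$ form an interval $I=\{i_0,\dots,i_1\}$. For $l\notin I$ we have $|\varphi_l-\varphi_i|\ge cx^\lambda$. Newton's polynomial

$$N(x,y)=\sum_{j=0}^{i_1-i_0}\Delta_{i_0,j}(x)\prod_{l=i_0}^{i_0+j-1}(y-\varphi_l(x))$$

equals $\varphi_l'$ at $y=\varphi_l$ for each $l\in I$. Therefore

$$V_i=(1,N)\prod_{l\notin I}\frac{y-\varphi_l}{\varphi_i-\varphi_l}$$

is tangent to all $m$ half-branches. Write $y=\varphi_i(x)+t$. By the definition of $\lambda$, the field $V_i$ is a polynomial in $t/x^\lambda$ of degree less than $m$ with bounded coefficients. Thus

$$\|V_i-(1,\varphi_i')\|\le C\sum_{j=1}^{m-1}(|t|/x^\lambda)^j.\tag{6}$$

*Weights.* With $\operatorname{sinc}\zeta=(\sin\zeta)/\zeta$, put

$$\omega_i=\operatorname{sinc}^{2m}\big(d(y-\varphi_i(x))\big),\qquad\theta_i=\omega_i\prod_{l<i}(1-\omega_l).$$

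Then $1-\sum_i\theta_i=\prod_l(1-\omega_l)$ vanishes on every $\varphi_l$. Moreover,

$$0\le\theta_i\,|t|^j\le d^{-j}\qquad(0\le j\le2m).\tag{7}$$

The functions $V_i$ and $\theta_i$ are controlled where $x\ge2\varepsilon$. Indeed, on a polydisc of radius $\delta/2$ about such a point, the Puiseux series extend holomorphically and $\varphi_i'$ stays bounded. There $\|V_i\|\le d^C$ and $|\operatorname{Im}d(y-\varphi_i)|\le CK$, while $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}$.

*The tangential part.* Let $\chi_*$ be the convolution with $\psi$ of the indicator of $\{\|(x,y)\|\ge C_1\varepsilon\}$. Choose $C_1$ so large that $\chi_*$ vanishes on the half-branches for $|x|\le4\varepsilon$. The field $a=\chi_*\cdot(T*\psi)$ is controlled, and $\|a-T\|\le C\varepsilon$ because $T(s)=0$.

Let $\chi_+=\mathbf 1_{\{x\ge3\varepsilon\}}*\psi$, which is $0$ for $x\le2\varepsilon$ and $1$ for $x\ge4\varepsilon$. Define

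$$\tilde T=a+\chi_+\sum_i\theta_i\,(a_1V_i-a)+(\text{the analogous term for }x<0),$$

where $a_1$ is the first component of $a$. This field is controlled. On a half-branch with $x\ge4\varepsilon$, it equals $\sum_i\theta_ia_1V_i$. On a half-branch with $|x|\le4\varepsilon$, it is zero. The side $x<0$ is symmetric, so $\tilde T$ is tangent to every half-branch.

To bound the correction, take $x\ge2\varepsilon$ and $y=\varphi_i(x)+t$. Since $T$ is Lipschitz, tangent to $\varphi_i$, and zero at $s$,

$$\|a-a_1(1,\varphi_i')\|\le C(\varepsilon+|t|),\qquad|a_1|\le C(x+|t|).$$

Combining these bounds with (6), (7), and $dx^\lambda\ge1$ gives

$$\theta_i\|a_1V_i-a\|\le C\varepsilon+Cx\sum_{j=1}^{m-1}(dx^\lambda)^{-j}\le C\varepsilon+C\,\frac{x^{1-\lambda}}d\le C\varepsilon.$$

The last step uses $x\ge d^{-1/\lambda}$ and $\lambda\ge1$. The field $g_s=P_s+(0,\tilde u)+\tilde T$ has the required properties. ∎

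We now glue the pieces. Choose $r_0>0$ so that the discs $D(s,3r_0)$, $s\in S$, are disjoint, lie in $\Omega$, and lie in the discs of Proposition 9. Let $D'$ be a fixed disc containing a neighborhood of $\Omega$. Put

$$\chi_s=\mathbf 1_{D(s,2r_0)}*\psi,\qquad\chi_0=\mathbf 1_{D'}*\psi-\sum_s\chi_s.$$

These controlled functions form a partition of unity on $\Omega$, and $\chi_0=0$ on each $D(s,r_0)$. Outside these smaller discs, $g_0=f*\psi+C\delta w$ satisfies (2) by Lemma 6. Hence $g=\chi_0g_0+\sum_s\chi_sg_s$ is controlled, satisfies (2), and has $\|g-f\|_\Omega\le C\varepsilon$. Lemma 7 completes the proof of the upper bound.

### 2.4. If $\lambda>1$

We turn to the lower bounds. The bound $E_d(B)\ge c/d$ holds for every body. Take a field supported in an interior disc whose first component alternates $d+2$ times between $\pm c/d$ along a segment. No polynomial of degree $d$ is closer than $c/d$ to that component. This settles the first row of the table.

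For the other rows, we recall a consequence of the inequalities of Jackson and Bernstein (DeVore and Lorentz, 1993).

**Lemma 10 (Bernstein)** *Let $f$ be Lipschitz, let $p$ have degree at most $d$, and put $\eta=\max\{\|f-p\|_\Omega,1/d\}$. On compact subsets of the interior of $\Omega$, we have $\|\partial^\beta p\|\le C\eta\,d^{|\beta|}$ for each fixed $\beta\ne0$.*

**Proof** Choose polynomials $q_l$ of degree at most $2^l$ with $\|f-q_l\|_\Omega\le C2^{-l}$, and let $2^k\le d<2^{k+1}$. Bernstein's inequality bounds interior derivatives of order $|\beta|$ by $C(\text{degree})^{|\beta|}$ times the norm. Apply it to $p-q_k$ and to the differences $q_l-q_{l-1}$, and sum. This proves the claim for $|\beta|\ge2$.

Over a step of length $1/d$, the field $p$ changes by at most $C\eta$. Taylor's formula then gives the case $|\beta|=1$. ∎

**Proposition 11** *Suppose that $\lambda>1$ and that $|\Delta_{i,j}|\asymp x^{-j\lambda}$ at a pinch point $s$, for some $j\ge1$. Let $\tau$ be the sign of $\sigma_{i+j}\Delta_{i,j}$ for small $x>0$. If $f$ is Lipschitz, $f(s)=0$, and $f_1=c_0\tau x$ near $s$ with $c_0>0$, then $e_d(f)\ge c\,d^{-1/\lambda}$ for large $d$.*

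**Proof** Let $p$ be admissible of degree at most $d$, and define $\eta$ as in Lemma 10. We may assume that $\eta$ is small. Fix $x=2\eta/c_0$ and consider the vertical segment from $\varphi_i(x)$ to $\varphi_{i+j}(x)$. On it,

$$\tau p_1\ge\eta,\qquad\|\partial_y^kp\|\le C\eta\,d^k\quad(0\le k\le j).$$

Hence the slope $Q=p_2/p_1$ satisfies $|\partial_y^jQ|\le Cd^j$ there. Its divided difference $[Q]$ at the nodes $\varphi_i(x),\dots,\varphi_{i+j}(x)$ is therefore $O(d^j)$.

By (3), we have $\tau\sigma_l\big(Q(x,\varphi_l)-\varphi_l'\big)\ge0$ at each node. The weight of node $l$ in the divided difference has sign $(-1)^{i+j-l}=\sigma_l\sigma_{i+j}$. Summing with these weights gives $\tau\sigma_{i+j}([Q]-\Delta_{i,j})\ge0$, so

$$c\,x^{-j\lambda}\le|\Delta_{i,j}(x)|\le|[Q]|\le Cd^j.$$

Thus $\eta\ge c\,d^{-1/\lambda}$. For large $d$ this exceeds $1/d$, so $\eta=\|f-p\|_\Omega$. ∎

When $\lambda>1$, such $s,i,j$ exist by the definition of $\lambda$. Apply Lemma 8 to $F=(\tau x,0)$, and multiply the resulting $T$ by a small Lipschitz cutoff that is a positive constant near $s$. The product is admissible and vanishes on $S$, so it is approximable. Proposition 11 applies to it and gives the third row of the table.

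### 2.5. If $B$ has a cusp

Let the tangent ray be the positive $x$-axis, so that $\varphi_1,\varphi_2=O(x^b)$ for some $b>1$. Let $f$ be $(0,c_0(-x)_+)$ multiplied by a cutoff that equals $1$ near the cusp. If the cutoff has small support, then $f$ vanishes on $\partial B$, so it is admissible and approximable. For small $c_0$ it is normalized.

Let $p$ be admissible of degree at most $d$, and define $\eta$ as in Lemma 10. We may assume that $\eta\le(\log d)/d$. Put $t=2\eta/c_0$ and $q(\zeta)=p_2(\zeta,0)$. We use three estimates.

First, $q(-t)\ge c_0t-\eta=\eta$.

Second, by (3), the function $p_2-\varphi_i'p_1$ has opposite weak signs on the two half-branches. Since $|p_1|\le\eta$ and $|\partial_yp_2|\le C\eta d$, for $0\le x\le t$ and large $d$ we get

$$|q(x)|\le C\eta\,(x^{b-1}+dx^b)\le\eta\,d^{-(b-1)/2}.$$

Third, $|q'|\le C\eta d$ on a fixed interval about $0$. The Bernstein–Walsh inequality gives $|q'(\zeta)|\le C\eta d\,e^{Cd|\zeta|}$ for small complex $\zeta$. Since $|q(0)|\le\eta$, it follows that $|q|\le C\eta\,e^{Cd\eta}$ on the disc $|\zeta|\le2t$.

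Let $\kappa\in(0,1)$ be the harmonic measure of the slit $[0,t]$ at the point $-t$ in this disc. It does not depend on $t$. The two-constants theorem (Ransford, 1995) gives

$$\eta\le\big(\eta\,d^{-(b-1)/2}\big)^{\kappa}\big(C\eta\,e^{Cd\eta}\big)^{1-\kappa}.$$

Taking logarithms yields $d\eta\ge c\log d$ for large $d$. This gives the second row of the table and completes the proof of Theorem 1. ∎

## 3. Proof of Theorem 2

Let $B$ be star-shaped about the origin, so that the field $-(x,y)$ is admissible. We show that $B$ has no twisted cusp and that $\lambda(B)=1$.

At a pinch point $s\ne0$, this field does not vanish. By Lemma 5, $s$ is a cusp whose horn contains a straight segment issuing from $s$. So $s$ is not twisted. Its only divided difference of positive order is $\Delta_{1,1}$, which is $O(1/x)$ by (4).

Suppose that the origin is a pinch point. Each sector of $B$ there contains a small disc, together with the segments joining that disc to the origin. So each sector has a positive opening angle. Among three consecutive half-branches, two neighbors bound a sector of $B$, and hence the three cannot share a tangent ray. Thus $\varphi_{i+j}-\varphi_i\ge cx$ for $j\ge2$. Then (1) and (4) give $\Delta_{i,j}=O(x^{-j})$.

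If the origin is a cusp, its horn has zero opening angle, so it is locally the closure of the complement of $B$. The complement is stable under dilation by factors larger than $1$. Dilating points of the complement that tend to the origin shows that the horn contains an initial segment of the tangent ray. So this cusp is not twisted either.

Theorem 1 now gives the upper bound. In polar coordinates, the cardioid is $r\le1-\cos\theta$. It is star-shaped and has a cusp at the origin, so its order is $(\log d)/d$. ∎

## 4. Proof of Theorem 3

### 4.1. If $B$ is bounded by an umbrella

Let $B$ be the set in (a) and let $o=(0,0,-\frac12)$, an interior point. Moving a point toward $o$ multiplies $x$ and $y$ by a common factor and keeps the height at most $\max\{z,0\}$. This preserves both inequalities, so $B$ is star-shaped about $o$. Moving slightly toward $o$ and then slightly increasing $|x|$ makes both inequalities strict, so $B$ is a body.

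Let $f=(\chi,0,0)$, where $0\le\chi\le1$ is smooth, $\chi(o)=1$, and $\chi$ is supported in a small ball about $o$. This field vanishes on $\partial B$, so it is admissible.

Let $p$ be admissible and real-analytic, and fix $0<z<1$. For small $y\ne0$, the points $(\pm\sqrt z\,y,\,y,\,z)$ are smooth boundary points with inward normal $y\,(\pm2\sqrt z,-2z,-y)$. Take the inner product with $p$, divide by $|y|$, and let $y\to0$ from both sides. This gives

$$\pm\sqrt z\,p_1(0,0,z)-z\,p_2(0,0,z)=0$$

for both signs. So $p_1(0,0,z)=0$ for $0<z<1$. By analyticity, $p_1(o)=0$, and therefore $\|f-p\|_\Omega\ge1$. ∎

The example also applies when invariance is defined by the gradient inequalities of Ahmadi and El Khadir (2020, Equation (5)). The argument for $p$ used only those inequalities. The field $f$ satisfies them because, on its support, $x^2-zy^2$ vanishes only where its gradient does.

### 4.2. If the exponent is prescribed in the plane

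Put $\lambda=1/\alpha$ and fix an integer $k>\lambda$. Choose an even integer $j$ such that $j\lambda$ is an integer and

$$N:=j(k-\lambda)+1>rk.$$

Let $\varphi_l=lx^k$ for $0\le l<j$, let $\varphi_j=jx^k+x^N$, and define

$$B_0=\Big\{(x,y):\ 0\le x\le1,\ y\ge-x,\ \prod_{l=0}^j(y-\varphi_l(x))\le0\Big\}.$$

This is a basic semialgebraic body. Its only pinch point is the origin, which is not a cusp. The half-branches there are $\varphi_{-1}=-x$ and $\varphi_0,\dots,\varphi_j$.

We have $\varphi_l'=(k/x)\varphi_l$ for $0\le l<j$, and $\varphi_j'=(k/x)\varphi_j+(N-k)x^{N-1}$. So among $\varphi_0,\dots,\varphi_j$, a divided difference of order $i\ge2$ vanishes unless it involves $\varphi_j$. In that case,

$$\Delta_{j-i,i}=\frac{(N-k)x^{N-1}}{\prod_{l=j-i}^{j-1}(\varphi_j-\varphi_l)}\asymp x^{-i(k-(N-1)/i)}.$$

The exponent $k-(N-1)/i$ is largest at $i=j$, where it equals $\lambda$. Differences of order one are $O(1/x)$. Those involving $\varphi_{-1}$ have denominators of order $x$ in (1), so by induction they do not increase the exponent. Hence $\lambda(B_0)=\lambda$.

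Let $\beta$ be smooth and compactly supported, with $\beta=1$ on $[j,j+1]$ and $\beta=0$ on $(-\infty,j-1]$. Put

$$f(x,y)=-\big(x,\ ky+(N-k)\,x^N\beta(y/x^k)\big),$$

where the last term is read as $0$ for $x\le0$. The derivatives of that term of order at most $r$ are $O(x^{N-rk})$, so $f$ is $C^r$. The field is tangent to $\varphi_0,\dots,\varphi_j$ and points inward on $y=-x$ and on $x=1$. So it is admissible.

Since $\sigma_j=-1$ and $\Delta_{0,j}>0$, Proposition 11 applies with $\tau=-1$. Together with Theorem 1, it gives

$$e_d(f)\asymp d^{-\alpha}\tag{8}$$

on every square that contains $B_0$ in its interior.

### 4.3. If the exponent is prescribed for a star-shaped body

Let $B=\{(zx,zy,z):(x,y)\in B_0,\ 0\le z\le1\}$. This body is star-shaped about its apex. It is basic, being defined by

$$0\le x\le z\le1,\qquad-x\le y\le(j+1)z,\qquad\prod_{l=0}^jz^N\big(y/z-\varphi_l(x/z)\big)\le0.$$

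Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, with $\zeta=0$ on $[-\frac12,\frac12]$ and $\zeta(\frac34)=1$. The $C^r$ field

$$F(x,y,z)=\zeta(z)\,\big(f(x/z,y/z),\,0\big)$$

preserves each horizontal slice of $B$, so it is admissible. We show that $e_d(F)\asymp d^{-\alpha}$.

For the lower bound, let $p$ be admissible for $B$ and have degree at most $d$. Define the planar field

$$\hat p(x,y)=(p_1-xp_3,\ p_2-yp_3),$$

where $p$ is evaluated at $\frac34(x,y,1)$. Over a smooth point $(x,y)$ of $\partial B_0$, the cone has inward normal $(\nu,-\langle\nu,(x,y)\rangle)$. Hence $\hat p$ satisfies (2) for $B_0$. It has degree at most $d+1$, and the same operation sends $F$ to $f$. By (8), $\|F-p\|_\Omega\ge c\,d^{-\alpha}$.

For the upper bound, use (8) on the square $[-4R,4R]^2$. It gives a field $q$ of degree at most $d$, admissible for $B_0$, that is within $Cd^{-\alpha}$ of $f$ on this square. Put $D=\lceil28R^2d\rceil$ and $\mu=D/(4R^2)\ge7d$. Consider the Bernstein polynomial

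$$b(z)=\sum_{l=0}^D\zeta\big(R\sqrt{l/D}\big)\binom Dl\Big(\frac{z^2}{R^2}\Big)^l\Big(1-\frac{z^2}{R^2}\Big)^{D-l}.$$

On $[-R,R]$ we have $b\ge0$. We also have $|b-\zeta|\le C/d$ there, because $v\mapsto\zeta(R\sqrt v)$ is smooth on $[0,1]$.

The terms with $l\le\mu$ vanish, so $z^{d+1}$ divides $b$. Therefore

$$p=b(z)\,\big(q(x/z,y/z),\,0\big)$$

is a polynomial field of degree at most $Cd$. It preserves each slice of $B$, so it is admissible. For $|z|\ge\frac14$, the point $(x/z,y/z)$ lies in $[-4R,4R]^2$, and $\|F-p\|\le Cd^{-\alpha}$.

For $0<|z|\le\frac14$ we have $F=0$. Chebyshev's growth bound along a line through the origin gives $\|q(x/z,y/z)\|\le C|z|^{-d}$. The binomial tail bound gives $b(z)\le(4ez^2)^\mu\le(e|z|)^\mu$. Hence

$$\|p\|\le Ce^d(e/4)^{\mu-d}\le Ce^{-d}.$$

This proves that $e_{Cd}(F)\le Cd^{-\alpha}$. ∎
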